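# Sharp Approximation Complexity of Deep Q-Learning Targets on Hölder Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the width and the number of sensors that a tensor-product DeepONet needs to follow Bellman value iteration for a uniformly elliptic controlled diffusion. Qi (2026) gave upper bounds that rest on three additional hypotheses about the network and diverge as the time step $\delta\to0$. Using only the assumptions on the control problem, we construct networks whose size stays bounded as $\delta\to0$, and we prove matching lower bounds. With $d$ state variables, $d_a$ action variables and accuracy $\varepsilon$, the optimal number of sensors has order $\varepsilon^{-d}$. The optimal width of a data-independent trunk has three regimes and is always $O(\varepsilon^{-\max(d,d_a)})$. The bounds match up to constants, apart from a logarithmic factor when $d=2d_a$. If every single step must be accurate to $\varepsilon\delta$, a stiffness cost does appear, and its order is $\delta^{-(d+d_a)/2}$. We also find the metric entropy of the Bellman iterates up to logarithms. The analysis rests on a mixed state–action smoothing estimate. It concerns approximation with known coefficients, not sampling or training.

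**Keywords:** Q-learning theory, neural operators, mixed smoothness, sparse grids, Kolmogorov width, stochastic control.

## 1. Introduction

This paper asks how large a neural operator must be to reproduce the targets of Q-learning for a controlled diffusion. Actions are held for a time $\delta$, so a fixed horizon requires about $1/\delta$ Bellman updates. The network receives its own previous output at finitely many sensors and must stay within $\varepsilon$ of the true iterates throughout.

For coefficients with parabolic Hölder exponent $\alpha$ that are also Lipschitz in state and action, the main theorem of Qi (2026) bounds the width $W$ and the sensor count $m$ by

$$
W\lesssim \varepsilon^{-\frac d{2+\alpha}}\delta^{-\frac{(3+\alpha)d}{2(2+\alpha)}}+(\varepsilon\delta)^{-d_a},
\qquad
m\lesssim \varepsilon^{-\frac d2}\delta^{-\frac{(3+\alpha)d}4}(\varepsilon\delta)^{-d_a}.
\tag{1}
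$$

That theorem assumes a monotone reconstruction, a regularized hypothesis class, and a network capacity equal to the sum of a state entropy and an action entropy. We remove these hypotheses and replace (1) by the optimal rates.

### 1.1 Main Contributions

First, we prove a mixed regularity estimate (Theorem 5). A Bellman target has three state derivatives in the Zygmund sense, and its difference quotients in the action have two.

Second, we find the optimal width and sensor count jointly in $\varepsilon$ and $\delta$ (Theorem 7). Both stay bounded as $\delta\to0$, as does the size of each branch network. At a logarithmic cost, the scheme tolerates errors of order $\varepsilon$ in every sensor reading at every step. It avoids error accumulation by carrying a compressed copy of its starting point inside its output.

Third, we analyse the direct scheme, which keeps no such copy and performs each update to accuracy $\varepsilon\delta$, as in Qi's proof. Its exact stiffness exponent is $(d+d_a)/2$, and its sensor count improves both exponents in (1) (Theorem 9).

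Fourth, we compute the metric entropy of the target class (Theorem 10). In general it exceeds the additive capacity assumed in (1).

### 1.2 Literature Review

The closest work is Qi (2026), from which we take the model, the architecture, and the idea of combining Schauder estimates with spatial truncation. Chow and Tsitsiklis (1989) studied the complexity of dynamic programming for Lipschitz discrete-time models, and Fan et al. (2020) analysed deep Q-learning under smoothness assumptions on the targets. Tallec et al. (2019) described the degeneration of Q-functions at small time steps.

For diffusions with controlled drift, Mou (2026) uses ellipticity to obtain statistical oracle inequalities, and Pham, Zhang and Zhu (2026) bound the discretization error of entropy-regularized policies. Neither determines the approximation complexity of the iterates. Krylov (1999) and Jakobsen, Picarelli and Reisinger (2019) bounded the loss from holding controls constant. We use the latter bound only to control the size of the branch.

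DeepONets are due to Lu et al. (2021), and lower bounds through the span of the trunk appear in Lanthaler, Mishra and Karniadakis (2022). Our trunk is a sparse tensor product, a standard device for parametric equations (Bungartz and Griebel, 2004; Schwab and Gittelson, 2011). We stabilize the recursion with the Lipschitz envelope of McShane (1934). The stored copy resembles the target network of Mnih et al. (2015). Its protection by a Gray code follows an idea from circuit design (Friedrichs, Függer and Lenzen, 2018). The lower bounds use classical bump-function and averaging arguments; the work lies in realizing them by admissible diffusions.

## 2. Preliminaries and Problem Formulation

### 2.1 The Control Problem and Its Bellman Iterates

Let $\mathcal A\subset\mathbb R^{d_a}$ be compact. The state solves

$$dX_s=b(s,X_s,a_s)\,ds+\sigma(s,X_s,a_s)\,dB_s$$

in $\mathbb R^d$ on $[0,T]$, with running reward $r$ and terminal reward $g$. Write $\mathrm{Lip}(L)$ for the functions on $\mathbb R^d$ whose supremum norm and Lipschitz constant are at most $L$. Matrices carry the operator norm.

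**Assumption 1 (Admissible Data).** We have $g\in\mathrm{Lip}(K)$ and $\sigma\sigma^\top\succeq\nu I$ with $\nu>0$. For a fixed $\alpha\in(0,1)$, each $\varphi\in\{b,\sigma,r\}$ satisfies $|\varphi|\le K$ and

$$|\varphi(t,x,a)-\varphi(t',x',a')|\le K\big(|t-t'|^{\alpha/2}+|x-x'|+|a-a'|\big).$$

These are Qi's assumptions on the control problem. Constants $c,C>0$ depend only on $d,d_a,\alpha,K,\nu,T,\mathcal A$.

Let $\delta=T/N\le1$, $\kappa=\sqrt\delta$ and $t_k=T-k\delta$. With the action held at $a$, define

$$\mathcal T_kV(x,a)=\mathbb E\Big[V(X_{t_k})+\int_{t_{k+1}}^{t_k}r(s,X_s,a)\,ds\ \Big|\ X_{t_{k+1}}=x\Big].$$

The Bellman iterates are

$$Q^{(0)}=g,\qquad V^{(k)}=\max_{a}Q^{(k)}(\cdot,a),\qquad Q^{(k+1)}=\mathcal T_kV^{(k)}.$$

Errors are measured on $\mathcal D=\mathcal S\times\mathcal A$, where $\mathcal S=[0,1]^d$, in the supremum norm $\|\cdot\|_{\mathcal D}$. Upper bounds for other compact state domains follow by an affine change of variables. To control distant states we use the weight $\Lambda(x)=\exp\sqrt{1+|x|^2}$ and the norm $\|f\|_\Lambda=\sup|f|/\Lambda$.

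**Lemma 2 (Elementary Bounds).** There are constants $L,\lambda$, independent of $\delta$, such that:

(i) $V^{(k)}\in\mathrm{Lip}(L)$, and $\|Q^{(k)}-V^{(j)}\|_\infty\le C\sqrt{(k-j)\delta}$ for $k>j$.

(ii) If $V\in\mathrm{Lip}(3L)$, then $Q=\mathcal T_kV$ satisfies $|Q|\le C$ and
$$|Q(x,a)-Q(x',a')|\le C(|x-x'|+\kappa|a-a'|).$$

(iii) $\mathbb E[\Lambda(X_{t+s})\mid X_t=x]\le e^{\lambda s}\Lambda(x)$.

*Proof.* For two solutions driven by the same noise, Itô's formula and Gronwall's inequality give

$$\mathbb E|X_{t+s}-X'_{t+s}|^2\le e^{Cs}\big(|x-x'|^2+Cs|a-a'|^2\big).$$

This proves (ii). It also shows that the Lipschitz constants of the $V^{(k)}$ obey $L_{k+1}\le e^{C\delta}(L_k+K\delta)$, so they are bounded. Clearly $|V^{(k)}|\le K(1+T)$. The rest of (i) follows from dynamic programming and the bound $\mathbb E|X_{t+s}-x|\le C\sqrt s$, valid for every control. For (iii), apply Itô's formula with $|\nabla\Lambda|\le\Lambda$ and $|D^2\Lambda|\le C\Lambda$. ∎

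### 2.2 Tensor-Product DeepONets

**Definition 3 (Network Scheme).** A scheme of width $W$ with $m$ sensors consists of points $z_1,\dots,z_m\in\mathbb R^d\times\mathcal A$, trunk functions $\phi_i(x)\psi_i(a)$, and branch maps $\beta_k:\mathbb R^m\to\mathbb R^W$. It produces

$$\mathcal N_kQ=\sum_{i=1}^W\beta_{k,i}\big(Q(z_1),\dots,Q(z_m)\big)\,\phi_i\psi_i,
\qquad \hat Q^{(0)}=g,\quad \hat Q^{(k+1)}=\mathcal N_k\hat Q^{(k)}.$$

The trunk is *fixed* if it does not depend on $(b,\sigma,r,g)$. The scheme is *standard* if:

- the trunk and the sensors are fixed;
- each $\phi_i$ is a network of size at most $C$ with ReLU and square activations;
- each $\psi_i$ is a ReLU network of size at most $C$;
- each $\beta_k$ is a ReLU network.

The branch depends on $k$, as $\mathcal T_k$ does. Appendix D shows how to use a single branch.

**Remark 4 (What Width Measures).** Some restriction on the trunk is needed. Otherwise one can use the snapshots $Q^{(k)}(\cdot,a_i)$ themselves as state factors. By Lemma 2(ii) this gives width $C\delta^{-1}(1+\kappa/\varepsilon)^{d_a}$, which already satisfies (1) but hides the whole problem in the trunk. We therefore study fixed trunks and also metric entropy, which is Qi's measure of capacity.

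## 3. Regularity of the Bellman Operator

### 3.1 A Mixed Smoothing Estimate

Let $\omega_n(f,h)=\sup_{|e|\le h}\|\Delta_e^nf\|_\infty$, where $\Delta_ef=f(\cdot+e)-f$. Fix $M=d+3$.

**Theorem 5 (Mixed State–Action Smoothing).** Grant Assumption 1. Let $V\in\mathrm{Lip}(3L)$ and $Q^a=\mathcal T_kV(\cdot,a)$. For $0<h\le1$,

$$\omega_M(Q^a,\kappa h)\le C\kappa\,(h^M+\kappa h^3),\tag{2}$$

$$\omega_M(Q^a-Q^{a'},\kappa h)\le C\kappa\,\min\big\{|a-a'|h^2,\ |a-a'|h^M+\kappa h^3\big\}.\tag{3}$$

*Proof.* See Appendix B.1. ∎

On the diffusion scale $\sqrt\delta$, a target is thus smooth up to a remainder of size $\delta$ and smoothness three. By (3), its fine spatial details depend only weakly on the action, so they can be sampled on coarse action grids.

### 3.2 Implication for Neural Approximation

Put $p=\max\{d_a,(d+d_a)/3\}$ and

$$
\mathcal W(\varepsilon,\delta)=
\begin{cases}
\varepsilon^{-d}, & \sqrt\delta\le\varepsilon,\\[2pt]
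\delta^{-d/2}\,(\sqrt\delta/\varepsilon)^{d_a}, & \delta\le\varepsilon\le\sqrt\delta,\\[2pt]
\delta^{-(d+d_a)/2}\,(\delta/\varepsilon)^{p}, & \varepsilon\le\delta .
\end{cases}
$$

Let $\overline{\mathcal W}=\mathcal W$ if $d\ne2d_a$, and $\overline{\mathcal W}=\mathcal W\cdot(1+\log_+(\delta/\varepsilon))^{d_a+1}$ if $d=2d_a$. Evaluating $\mathcal W$ at $\delta=\varepsilon^2,\varepsilon,1$ shows that

$$\overline{\mathcal W}(\varepsilon,\delta)\le C\varepsilon^{-\max(d,d_a)}\qquad\text{for all }\varepsilon,\delta\le1.\tag{4}$$

**Corollary 6 (Sparse Tensor Approximation).** For $\theta\in(0,1]$ there is a linear operator $\Pi_\theta$, independent of the data, with the following properties.

(i) $\|Q-\Pi_\theta Q\|_\infty\le C\theta$ whenever $Q=\mathcal T_kV$ and $V\in\mathrm{Lip}(3L)$.

(ii) $\|\Pi_\theta f\|_\infty\le C\log(2/\theta)\|f\|_\infty$.

(iii) For $x$ in any given unit cube, $\Pi_\theta f(x,a)=\sum_if(z_i)\phi_i(x)\psi_i(a)$ with at most $C\overline{\mathcal W}(\theta,\delta)$ terms. The factors are networks as in Definition 3, and the sampled states lie within distance $C$ of the cube.

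*Proof.* See Appendix B.2. ∎

## 4. Optimal Approximation Analysis

### 4.1 Main Theorem: Sharp Width and Sensor Count

In all lower bounds we take $\mathcal A=[0,1]^{d_a}$, $K\ge2$, $\nu\le1$ and $\varepsilon\le c$.

**Theorem 7 (Optimal Global Approximation of Bellman Iterates).** Let $0<\varepsilon\le1/2$ and $\delta\le1$.

(i) **Upper bound.** For all admissible $b,\sigma,r$ there is a standard scheme with

$$W\le C\,\overline{\mathcal W}(\varepsilon,\delta),\qquad m\le C\varepsilon^{-d},$$

and branches of size at most $C\varepsilon^{-C}$, such that

$$\max_{0\le k\le N}\|\hat Q^{(k)}-Q^{(k)}\|_{\mathcal D}\le\varepsilon\tag{5}$$

for all $g\in\mathrm{Lip}(K)$ simultaneously.

(ii) **Robustness.** With $W$ and $m$ larger by a factor $C\log(1/\varepsilon)$, the scheme can be chosen so that (5) persists when every sensor reading, at every step, is perturbed arbitrarily by at most $c\varepsilon$.

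(iii) **Lower bounds.** A fixed trunk that permits (5) for all admissible data has $W\ge c\,\mathcal W(\varepsilon,\delta)$. For $b=r=0$ and $\sigma=\sqrt2I$, a scheme that achieves (5) for all $g\in\mathrm{Lip}(K)$ has $m\ge c\varepsilon^{-d}$. Both bounds hold for arbitrary branch maps and arbitrary, possibly nonseparable, trunk functions. Both use only $k=1$.

*Proof.* See Appendices C.1 and C.3. ∎

**Remark 8 (Comparison with (1)).** By (4), all resources stay bounded as $\delta\to0$. Moreover, $\mathcal W$ is at most the width bound in (1) unless $d>2d_a$ and $\varepsilon<\delta^{5/2}$. To see this, note that the first term in (1) is at least $\varepsilon^{-d/3}\delta^{-2d/3}$, which settles $\varepsilon\ge\sqrt\delta$. For $\varepsilon\le\sqrt\delta$, we have $\mathcal W\le(\varepsilon\sqrt\delta)^{-\max(d_a,d/2)}$, which settles the other cases. In the exceptional range, Theorems 7 and 10 rule out any order smaller than $\mathcal W$, both for fixed trunks and for entropy.

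### 4.2 The Direct Scheme and the Exact Stiffness Exponent

The next schemes store nothing except sample values of one approximate iterate. As in Qi (2026), the terminal reward is now part of the given data.

**Theorem 9 (Direct Learning of the Bellman Map).** Let $0<\varepsilon\le1/2$ and let $(b,\sigma,r,g)$ be admissible.

(i) There is a standard scheme that satisfies (5) and the local bound $\|\mathcal N_kQ^{(k)}-Q^{(k+1)}\|_{\mathcal D}\le\varepsilon\delta$ for all $k$, with $W,m\le C\overline{\mathcal W}(\varepsilon\delta,\delta)$. Every fixed trunk that permits this local bound for all admissible data has $W\ge c\mathcal W(\varepsilon\delta,\delta)$. Here

$$\mathcal W(\varepsilon\delta,\delta)=\delta^{-(d+d_a)/2}\,\varepsilon^{-\max\{d_a,\,(d+d_a)/3\}}.$$

(ii) If $\delta<\varepsilon^2$, a standard scheme that updates its sample values only every $\lceil\varepsilon^2/\delta\rceil$ steps achieves (5) with $W,m\le C\varepsilon^{-3\max(d,d_a)}$.

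*Proof.* See Appendix C.2. ∎

### 4.3 Complexity of the Target Class

Let $\mathcal Q_\delta\subset C(\mathcal D)$ consist of all iterates $Q^{(k)}$, $k\ge1$, of all admissible data. Define

$$\mathcal E(\varepsilon,\delta)=
\begin{cases}
\delta^{-d/2}+(\sqrt\delta/\varepsilon)^{d+d_a},&\delta<\varepsilon<\sqrt\delta,\\
\mathcal W(\varepsilon,\delta),&\text{otherwise.}
\end{cases}$$

**Theorem 10 (Metric Entropy of Q-Learning Targets).** The logarithm of the $\varepsilon$-covering number of $\mathcal Q_\delta$ lies between $c\,\mathcal E$ and $C\mathcal E\log^C(1/\varepsilon)$. Any function class that approximates every element of $\mathcal Q_\delta$ within $\varepsilon$ has pseudo-dimension at least $c\,\mathcal E$.

*Proof.* See Appendix C.4. ∎

This lower bound also applies to trained trunks. For example, let $d=3$, $d_a=1$, $\alpha=1/2$, and fix $\delta$. The entropy is then at least of order $\varepsilon^{-4/3}$, while the additive capacity in (1) has order $\varepsilon^{-6/5}$.

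## 5. Conclusion

The cost of representing Bellman iterates changes at two scales, $\varepsilon=\sqrt\delta$ and $\varepsilon=\delta$. Above the first, actions are invisible. Below the second, the fine spatial structure of the coefficients becomes visible. Width and sensor count need not grow as $\delta\to0$ when only the global error is prescribed. Such growth is forced by the local error budget $\varepsilon\delta$, and its exponent is $(d+d_a)/2$.

## Appendix A. Network Architecture

Fix a tolerance $\theta\in(0,1/2]$. This appendix uses Corollary 6, which is proved independently in Appendix B.

### A.1 Sample Points and Trunk

Partition $\mathbb R^d$ into tiles $S_n\subset n+[0,1]^d$, $n\in\mathbb Z^d$, with $S_0=\mathcal S$. On $S_n$ use the operator $\Pi_{\theta e^{|n|}}$ if $\theta e^{|n|}\le1$, and the zero operator otherwise. Let $Z$ be the set of all points sampled. This defines a linear map $\mathsf R$ from $\mathbb R^Z$ to functions on $\mathbb R^d\times\mathcal A$.

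Since $\overline{\mathcal W}(s\theta,\delta)\le s^{-1}\overline{\mathcal W}(\theta,\delta)$ for $s\ge1$, and $\sum_ne^{-|n|}<\infty$, we have

$$|Z|\le C\overline{\mathcal W}(\theta,\delta).$$

In the same way, piecewise constant interpolation with mesh $\theta e^{|n|}$ on $S_n$ gives a set $Y\subset\mathbb R^d$ and a linear map $\mathsf R_0$ of norm one with

$$|Y|\le C\theta^{-d},\qquad \|\mathsf R_0(g|_Y)-g\|_\Lambda\le C\theta\quad\text{for }g\in\mathrm{Lip}(K).\tag{6}$$

**Definition 11 (Representation).** For $k\ge1$, a vector $q\in\mathbb R^Z$ *represents $Q^{(k)}$ with error $E$* if there is $\tilde Q=\mathcal T_{k-1}\tilde V$, with $\tilde V\in\mathrm{Lip}(3L)$, such that

$$\|\tilde Q-Q^{(k)}\|_\Lambda\le E,\qquad |q-\tilde Q|\le2\theta^2\Lambda\ \text{ on }Z.$$

Near $S_n$ we have $\Lambda\asymp e^{|n|}$. Applying Corollary 6 on each tile therefore gives

$$\|\mathsf Rq-\tilde Q\|_\Lambda\le C\theta,\qquad \|\mathsf Rq-Q^{(k)}\|_\Lambda\le E+C\theta.\tag{7}$$

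Let $\mathsf D[q]=\sum_iq(z_i)\phi_i\psi_i$ be the expansion belonging to the tile $\mathcal S$. It has at most $C\overline{\mathcal W}(\theta,\delta)$ terms and equals $\mathsf Rq$ on $\mathcal D$.

To prescribe values at finitely many points $z=(x_z,a_z)$, we add the *spikes*

$$\chi_z(x,a)=(1-s|x-x_z|_1)_+\,(1-s|a-a_z|_1)_+ .$$

We take $s$ so large that their supports are disjoint and that $\chi_z$ vanishes on $\mathcal D$ when $z\notin\mathcal D$.

### A.2 The Branch Networks

**Lemma 12 (Changing the Time Step).** Consider the control problem on a subinterval of $[0,T]$ with terminal reward in $\mathrm{Lip}(L)$. Let $U_0$ be its initial value over all progressively measurable controls. Let $U_\Delta$ be its initial value over controls held constant on equal steps of length $\Delta\le1$. Then $\|U_0-U_\Delta\|_\infty\le C\Delta^{\alpha/16}$.

*Proof.* Theorem 2.1 of Jakobsen, Picarelli and Reisinger (2019) states that $0\le U_0-U_\Delta\le C\Delta^{1/4}$ when the action set is compact, the terminal reward is Lipschitz, and $b,\sigma,r$ are bounded, continuous, Lipschitz in $x$ and $\frac12$-Hölder in $t$. On bounded horizons, the constant depends only on these bounds.

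Choose a multiple $s$ of $\Delta$ in $[\Delta^{1/4},2\Delta^{1/4}]$, and mollify the coefficients in time at scale $s$. By Gronwall's inequality, both values change by at most $Cs^{\alpha/2}$.

Split the interval at step boundaries into at most $C/s$ blocks of length at most $s$. On each block, rescale time by $s$, and space and values by $\sqrt s$. The quoted theorem then applies with uniform constants, and gives an error $C\sqrt s\,(\Delta/s)^{1/4}$ per block. Both value maps are nonexpansive, so these errors add. The total is at most $C(s^{\alpha/2}+\Delta^{1/4}s^{-3/4})\le C\Delta^{\alpha/16}$. ∎

**Lemma 13 (Transfer Networks).** For $0\le j<k\le N$ there are ReLU networks $H_{jk}$, independent of $g$ and of size at most $C\theta^{-C}$, such that:

(a) If $j\ge1$ and $q$ represents $Q^{(j)}$ with error $E$, then $H_{jk}(q)$ represents $Q^{(k)}$ with error $e^{\lambda(k-j)\delta}E+C\theta$.

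(b) If $|q-g|\le\theta$ on $Y$, then $H_{0k}(q)$ represents $Q^{(k)}$ with error $C\theta$.

The outputs are bounded by $L+K$, and they satisfy Definition 11 with $\theta^2$ in place of $2\theta^2$.

*Proof.* Put $\tau=c\theta^2$, $\Delta_0=\tau^{16/\alpha}$ and $\mu=\tau\Delta_0$. Let $\mathcal A_\mu$ be a $\mu$-net of $\mathcal A$ with at most $C\mu^{-d_a}$ points. Let $G$ be the part of $\mu\mathbb Z^d$ in the cube $|x|_\infty\le\log(1/\mu)$. Define $\pi:\mathbb R^d\to G$ by clipping each coordinate to the cube and rounding it toward zero. Outside the cube $\mu\Lambda\ge1$, so

$$\Lambda\circ\pi\le\Lambda,\qquad |f\circ\pi-f|\le C\mu\Lambda\quad\text{for }f\in\mathrm{Lip}(C).\tag{8}$$

**(i) Reading the input.** On $G$, set $v=\max_{a\in\mathcal A_\mu}\mathsf Rq(\cdot,a)$ in case (a). In case (b), set $v=\mathsf R_0q$ and $E=0$. By (6), (7) and Lemma 2(ii),

$$|v-V^{(j)}|\le(E+C\theta)\Lambda\quad\text{on }G.$$

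**(ii) Advancing to $t_{k-1}$.** This step is empty if $k=j+1$. If $\delta\ge\Delta_0$, keep the original steps on $[t_{k-1},t_j]$. Otherwise divide this interval into $\lceil(t_j-t_{k-1})/\Delta_0\rceil$ equal steps. By Lemma 12, applied to both step sizes, this changes the exact value at $t_{k-1}$ by at most $C\tau$. In either case there are at most $C/\Delta_0$ steps, of a common length $\Delta$.

On each step, replace $v$ by

$$x\mapsto\max_{a\in\mathcal A_\mu}\mathbb E^{x,a}\Big[v(\pi X_{\rm end})+\int r\,ds\Big],\qquad x\in G.$$

This is a maximum of affine functions of $v$. The exact values obey the Lipschitz bounds of Lemma 2, with possibly larger constants. Hence (8) and Lemma 2(iii) show that one step turns a weighted error $E_1$ into at most $e^{\lambda\Delta}E_1+C\mu$. At the end,

$$|v-V^{(k-1)}|\le E'\Lambda\ \text{ on }G,\qquad E'=e^{\lambda(k-1-j)\delta}E+C\theta.$$

**(iii) Restoring the Lipschitz bound.** Let $[\,\cdot\,]$ denote clipping to $[-L,L]$, and define

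$$\tilde V(x)=\Big[\min_{y\in G}\big([v(y)]+3L|x-y|\big)\Big]\in\mathrm{Lip}(3L).$$

Write $V=V^{(k-1)}$ and $\zeta=\min(E'\Lambda,2L)$. Since $|\nabla\Lambda|\le\Lambda$, the function $\zeta$ is $2L$-Lipschitz. Thus $V\pm\zeta$ are $3L$-Lipschitz, and they enclose $[v]$ on $G$.

It follows that the minimum is at least $(V-\zeta)(x)$ everywhere. Inside the cube, the choice $y=\pi x$ shows that it is at most $(V+\zeta)(x)+C\mu$. Clipping does not increase the distance to $V$. Outside the cube, $|\tilde V-V|\le2L\mu\Lambda$. Therefore $\|\tilde V-V\|_\Lambda\le E'+C\mu$.

**(iv) The last step.** Output $\mathcal T_{k-1}(\tilde V\circ\pi)$ on $Z$. This is affine in $\tilde V|_G$ and bounded by $L+K$. By (8), it is within $C\mu\Lambda\le\theta^2\Lambda$ of $\tilde Q=\mathcal T_{k-1}\tilde V$. Lemma 2(iii) gives $\|\tilde Q-Q^{(k)}\|_\Lambda\le e^{\lambda\delta}(E'+C\mu)$, as required.

Every operation above is affine, a maximum or a minimum, and so is realized exactly by ReLU units. By (4), all index sets and the number of steps are at most $C\theta^{-C}$. ∎

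The factor multiplying $E$ in (a) contains no Lebesgue constant. Step (iii) ensures that the samples always come from an exact Bellman target, which $\mathsf R$ reproduces to accuracy $C\theta$. This is why the reconstruction need not be monotone.

## Appendix B. Proofs of the Regularity Results

### B.1 Proof of Theorem 5

Mollify $b,\sigma,r$ in $(t,x)$ and $V$ in $x$. At small scales this preserves the hypotheses, with $\nu/2$ in place of $\nu$, and the resulting targets converge uniformly. We may therefore assume that the data are smooth with bounded derivatives. Norms without a subscript are supremum norms in space.

**(i) Rescaling.** Put $t=t_k-\delta s$ and $x=\kappa y$. Then $Q^a(\kappa y)=\kappa u^a(1,y)$, where

$$\partial_su=\mathcal Lu+\kappa r,\qquad \mathcal L=A:D^2+\kappa b\cdot\nabla,\qquad u(0,y)=v(y):=\kappa^{-1}V(\kappa y),$$

and $A=\frac12\sigma\sigma^\top$. In these variables $A,b,r$ are bounded in $C^{\alpha/2,\alpha}$, $C\kappa$-Lipschitz in $y$ and $C$-Lipschitz in $a$. The function $v$ is $3L$-Lipschitz.

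Let $\bar A$ be the mollification of $A$ in $y$ at scale one. Let $\bar u$ solve $\partial_s\bar u=\bar A:D^2\bar u$ with $\bar u(0)=v$. Every $y$-derivative of $\bar A$ is bounded in $C^{\alpha/2,\alpha}$ and Lipschitz in $a$, uniformly in $\delta$. Also $\|A-\bar A\|_{C^1}\le C\kappa$.

**(ii) Classical estimates.** We use the interior Schauder estimate (Krylov, 1996, Chapter 8) in its scaled form. If $\partial_sw=\mathcal Lw+f$ on $(s-\rho^2,s]\times B_\rho(y)$ with $\rho\le1$, then on the cylinder of half the radius,

$$\rho|\nabla w|+\rho^2|D^2w|+\rho^{2+\alpha}[D^2w]_\alpha\le C\big(\sup|w|+\rho^2\|f\|_{C^{\alpha/2,\alpha}}\big).$$

For solutions of $\partial_sw=\bar A:D^2w$, one also has $\rho^n|D^nw|\le C_n\sup|w|$ for every $n$.

The probabilistic representation gives $|u-v(y)|+|\bar u-v(y)|\le C\sqrt s$ on the cylinder with $\rho=\sqrt s$. Hence

$$\|\nabla u(s)\|\le C,\qquad\|D^2u(s)\|\le Cs^{-1/2},\qquad\|D^n\bar u(s)\|\le C_ns^{(1-n)/2}\quad(n\ge1).\tag{9}$$

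The propagator $U(s,s')$ of $\mathcal L$ is a contraction in the supremum norm. The Schauder estimate gives

$$\|\nabla U(s,s')\varphi\|\le C(s-s')^{-1/2}\|\varphi\|,\qquad [D^2U(s,s')\varphi]_\alpha\le C(s-s')^{-1-\alpha/2}\|\varphi\|.\tag{10}$$

**(iii) An endpoint estimate.** By (10),

$$\omega_3(U(1,s)\varphi,h)\le C\|\varphi\|\min\Big\{1,\Big(\frac{h^2}{1-s}\Big)^{1+\alpha/2}\Big\}.$$

The integral of this minimum over $s$ is at most $(1+2/\alpha)h^2$. So if $\partial_sw=\mathcal Lw+F$ on $[\frac12,1]$, Duhamel's formula yields

$$\omega_3(w(1),h)\le Ch^2\Big(\|w(\tfrac12)\|+\sup_{s\ge1/2}\|F(s)\|\Big).\tag{11}$$

**(iv) Dependence on the action.** The difference $w=u^a-u^{a'}$ vanishes at $s=0$ and solves $\partial_sw=\mathcal L^aw+F$, where

$$F=(\mathcal L^a-\mathcal L^{a'})u^{a'}+\kappa(r^a-r^{a'}).$$

By (9), $\|F(s)\|\le C|a-a'|s^{-1/2}$. Thus $\|w(\frac12)\|\le C|a-a'|$, and (11) gives

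$$\omega_3\big(u^a(1)-u^{a'}(1),h\big)\le C|a-a'|h^2.\tag{12}$$

Likewise, $\bar u^a-\bar u^{a'}$ has the forcing term $\bar F=(\bar A^a-\bar A^{a'}):D^2\bar u^{a'}$. By (9), $\|\bar F(s)\|\le C|a-a'|s^{-1/2}$ for all $s$, and $\|\bar F(s)\|_{C^M}\le C|a-a'|$ for $s\ge\frac12$.

The propagator of $\bar A$ from $s$ to $1$ maps $L^\infty$ boundedly into $C^M$ when $s\le\frac12$, by step (ii). It is uniformly bounded on $C^M$ for all $s$, by differentiation of the stochastic flow with respect to its starting point (Krylov, 1980, Section 2.8). Splitting Duhamel's integral at $s=\frac12$ gives

$$\|D^M(\bar u^a-\bar u^{a'})(1)\|\le C|a-a'|.\tag{13}$$

**(v) The rough remainder.** The function $R=u-\bar u$ vanishes at $s=0$ and solves

$$\partial_sR=\mathcal LR+F_0,\qquad F_0=(A-\bar A):D^2\bar u+\kappa(b\cdot\nabla\bar u+r).$$

By (9), $\|F_0(s)\|\le C\kappa s^{-1/2}$, and $\|\nabla F_0(s)\|\le C\kappa$ for $s\ge\frac12$. The first bound and (10) give $\|\nabla R(\frac12)\|\le C\kappa$.

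For a unit vector $e$, the derivative $w=\partial_eR$ solves

$$\partial_sw=\mathcal Lw+\partial_eA:D^2R+\kappa\,\partial_eb\cdot\nabla R+\partial_eF_0.$$

On $[\frac12,1]$ its forcing is at most $C\kappa$, by (9) and $|\partial_eA|\le C\kappa$. Now (11) gives

$$\omega_4(R(1),h)\le h\sup_{|e|=1}\omega_3(\partial_eR(1),h)\le C\kappa h^3.\tag{14}$$

**(vi) Conclusion.** We have $\omega_M\le2^{M-n}\omega_n$ for $n\le M$, and $\omega_M(f,h)\le Ch^M\|D^Mf\|$. Since $u=\bar u+R$, estimates (9) and (14) prove (2). Estimate (12) proves the first bound in (3), and (13) with (14) proves the second. ∎

### B.2 Proof of Corollary 6

**(i) One-scale operators.** Let $I_h$ be continuous tensor-product Lagrange interpolation of degree $M-1$ on the grid of cubes with side $h$. It is local, uniformly bounded, and reproduces polynomials of degree below $M$.

Whitney's inequality (Brudnyi, 1970) states that on a cube of side $h$, a continuous $f$ is within $C\omega_M(f,h)$ of such a polynomial. Hence $\|f-I_hf\|\le C\omega_M(f,h)$. Each basis function is a product of $d$ linear combinations of truncated powers. It is therefore a bounded-size network with ReLU and square activations.

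The integer translates of

$$\psi(a)=\big(1+\min(0,a_1,\dots,a_{d_a})-\max(0,a_1,\dots,a_{d_a})\big)_+$$

are the hat functions of the standard triangulation, and they sum to one. Scale them to mesh $\ell\le4$. Keep the at most $C\ell^{-d_a}$ functions $\psi_i$ whose supports meet $\mathcal A$, and choose an action $a^i\in\mathcal A$ in each support. Put $P_\ell f=\sum_if(a^i)\psi_i$. Then $(1-P_\ell)Q(\cdot,a)$ is a convex combination of differences $Q^a-Q^{a'}$ with $|a-a'|\le C\ell$.

If $\theta\ge\kappa$, fix $a_0\in\mathcal A$ and take $\Pi_\theta f=I_\theta f(\cdot,a_0)$. Lemma 2(ii) gives all the claims. From now on assume $\eta:=\theta/\kappa<1$.

**(ii) The sparse operator.** Let $n\ge0$ be the least integer with $\kappa8^{-n}\le\eta$. Then $8^n\asymp\max(1,\delta/\theta)$ and $\eta4^n\le4$. For $0\le j\le n$, put

$$p_j=\begin{cases}2^{-j/(2d_a)},&d<2d_a,\\ (n+1)^{-1},&d=2d_a,\\ 2^{-(n-j)/(2d_a)},&d>2d_a,\end{cases}$$

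so that $\sum_jp_j\le C$. Define

$$\ell_j=\eta4^jp_j\quad(j\le n),\qquad \ell_j=\eta4^n2^{(M-1)(j-n)}\quad(j>n).$$

Let $J\ge n$ be the last index with $\ell_J\le4$. From $\ell_{J+1}>4$ we get $2^{-JM}\le C\eta$. From $\eta4^J\le4$ we get $J\le C\log(2/\theta)$.

Set $D_0=I_\kappa$ and $D_j=I_{\kappa2^{-j}}-I_{\kappa2^{1-j}}$ for $j\ge1$, and define

$$\Pi_\theta=\sum_{j=0}^JD_j\otimes P_{\ell_j}.$$

The bound on $J$ proves claim (ii).

**(iii) The error.** We have

$$Q-\Pi_\theta Q=(1-I_{\kappa2^{-J}})Q+\sum_{j=0}^JD_j(1-P_{\ell_j})Q.$$

By (2), the first term is at most $C\kappa(2^{-JM}+\kappa8^{-J})\le C\theta$. For $j\le n$, the summand is at most $C\kappa\ell_j4^{-j}=C\theta p_j$. This follows from Lemma 2(ii) for $j=0$ and from the first bound in (3) for $j\ge1$. For $j>n$, the second bound in (3) gives

$$C\kappa(\ell_j2^{-jM}+\kappa8^{-j})\le C\theta2^{n-j}.$$

Summing proves claim (i).

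**(iv) The number of terms.** Level $j$ contributes at most $C(2^j/\kappa)^d\ell_j^{-d_a}$ terms per unit cube. The total is at most

$$C\kappa^{-d}\eta^{-d_a}\Big(\sum_{j\le n}2^{j(d-2d_a)}p_j^{-d_a}+2^{n(d-2d_a)}\sum_{i\ge1}2^{i(d-(M-1)d_a)}\Big).$$

The last series converges because $M-1>d$. If $d\ne2d_a$, then $|d-2d_a|\ge1$ and the bracket is at most $C2^{n(d-2d_a)_+}$. If $d=2d_a$, it is at most $C(n+1)^{d_a+1}$. In both cases the total is at most $C\overline{\mathcal W}(\theta,\delta)$. ∎

## Appendix C. Proofs of the Approximation Results

In the upper bounds it is enough to obtain errors $C\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ changes the resource bounds only by constants.

### C.1 Proof of Theorem 7(i) and (ii)

Take $\theta=\varepsilon$ in Appendix A.

**(i) The stored vector.** If $|Y|\le|Z|$, let $v=g|_Y$. Otherwise let $v=H_{01}(g|_Y)$. The entries of $v$ are bounded by $C$, and its length is

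$$n\le C\min\{\varepsilon^{-d},\overline{\mathcal W}(\varepsilon,\delta)\}.$$

For every $k\ge1$, one of $H_{0k}$, $H_{1k}$ or the identity maps $v$ to a vector $q_k$ that represents $Q^{(k)}$ with error $C\varepsilon$. By (7), the function $F_k=\mathsf D[q_k]$ satisfies $\|F_k-Q^{(k)}\|_{\mathcal D}\le C\varepsilon$.

**(ii) Carrying it through the sensors.** Choose distinct points $z_i=(x_i,a_0)\in\mathcal D$, $0\le i\le n$, with $|x_i-x_0|\le\varepsilon$. The sensors are these points and $Y\times\{a_0\}$. The scheme outputs

$$\hat Q^{(k)}=F_k+\sum_{i=1}^n\big(F_k(z_0)-F_k(z_i)+\varepsilon v_i\big)\chi_{z_i},\tag{15}$$

where the spikes are chosen for the whole set $\{z_0,\dots,z_n\}$. By construction,

$$v_i=\varepsilon^{-1}\big(\hat Q^{(k)}(z_i)-\hat Q^{(k)}(z_0)\big).\tag{16}$$

The first branch computes $v$ from $g|_Y$, and every later branch recovers it from (16). Each branch then computes the next $q_k$. The coefficients in (15) are linear in $(q_k,v)$. So the scheme is standard, with the stated width, sensor count and branch size.

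Since $Q^{(k)}$ is Lipschitz in $x$, we have $|F_k(z_0)-F_k(z_i)|\le C\varepsilon$. The spikes have disjoint supports, so the sum in (15) is bounded by $C\varepsilon$. This proves part (i).

**(iii) Noisy readings.** Suppose each reading has error at most $\varepsilon/6$. At the first step, Lemma 13(b) allows this error.

Cover the range of the entries of $v$ by a grid $s_0<\dots<s_{2^B-1}$ of spacing at most $\varepsilon^2$, with $B\le C\log(1/\varepsilon)$. Let $\gamma_0,\dots,\gamma_{2^B-1}$ be a Gray code, that is, a listing of $\{0,1\}^B$ in which consecutive words differ in one coordinate. Encode each entry of $v$ by the piecewise linear map with $s_j\mapsto\gamma_j$. The code lies on an edge $[\gamma_j,\gamma_{j+1}]$ of the unit cube. Store the $nB$ code coordinates by (15), in place of $v$.

Formula (16) now returns each coordinate with error at most $1/3$. Before using it or storing it again, apply $s\mapsto\min\{1,(3s-1)_+\}$. This restores every coordinate that was $0$ or $1$, and leaves the remaining one in $[0,1]$. The code therefore stays on the same edge at all steps.

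On that edge, the decoder

$$u\mapsto\sum_ls_l\,(1-|u-\gamma_l|_1)_+$$

returns a number in $[s_j,s_{j+1}]$, because all other vertices are at distance at least one. Thus $v$ is always recovered within $\varepsilon^2$. Lemma 13(b) absorbs this error when $v$ holds samples of $g$, and the last sentence of Lemma 13 does so otherwise. All the maps used are ReLU networks of polynomial size. This proves part (ii). ∎

### C.2 Proof of Theorem 9

Use $Z$ as the sensor set. For $q\in\mathbb R^Z$, define

$$\mathsf O[q]=\mathsf D[q]+\sum_{z\in Z}\big(q(z)-\mathsf D[q](z)\big)\chi_z .$$

This function takes the values $q$ on $Z$. Suppose $q$ represents $Q^{(k)}$ with error $E$. By (7), the spike coefficients at points of $\mathcal D$ are at most $C\theta$, and so

$$\|\mathsf O[q]-Q^{(k)}\|_{\mathcal D}\le C(E+\theta).\tag{17}$$

**(i) One update per step.** Take $\theta=\varepsilon\delta$. Let $\mathcal N_0$ output $\mathsf O[Q^{(1)}|_Z]$, and put $\mathcal N_kQ=\mathsf O[H_{k,k+1}(Q|_Z)]$ for $k\ge1$.

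By Lemma 13, the sensor values represent $Q^{(k)}$ with errors $E_1=0$ and $E_{k+1}=e^{\lambda\delta}E_k+C\theta$. Hence $E_k\le CN\theta\le C\varepsilon$, and (17) gives the global bound. The exact samples $Q^{(k)}|_Z$ represent $Q^{(k)}$ with error zero, so Lemma 13 and (17) also give the local bound. The lower bound is Theorem 7(iii) at accuracy $\varepsilon\delta$.

**(ii) Infrequent updates.** Take $\theta=\varepsilon^3$ and $n=\lceil\varepsilon^2/\delta\rceil$, and start as in (i). To produce iterate $k$, apply $H_{k-n,k}$ if $k\in\{1+n,1+2n,\dots\}$, and keep the sensor values otherwise.

There are at most $T/\varepsilon^2$ updates, so the error at update times is at most $C\varepsilon$. Between updates, the true iterate moves by at most $C\sqrt{n\delta}\le C\varepsilon$, by Lemma 2(i). The resource bound follows from (4). ∎

### C.3 Proof of Theorem 7(iii)

All our examples have $b=r=0$ and $\sigma=\sqrt{2(1+\Gamma)}\,I$ for a scalar function $\Gamma(t,x,a)$. These coefficients are admissible if $|\Gamma|\le\frac12$ and $\Gamma$ satisfies the continuity condition of Assumption 1 with constant one.

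Call points $z_1,\dots,z_n\in\mathcal D$ *shattered* if there are levels $s_i$ such that, for every $\xi\in\{\pm1\}^n$, some admissible data give

$$\xi_i\big(Q^{(1)}(z_i)-s_i\big)\ge2\varepsilon\quad\text{for all }i.$$

Any class that approximates these functions within $\varepsilon$ realizes all sign patterns about the levels $s_i$. By definition, its pseudo-dimension is then at least $n$. If it is a linear space, its dimension is at least $n$. The $2^n$ functions are also $4\varepsilon$-separated, so the $\varepsilon$-entropy of $\mathcal Q_\delta$ is at least $n\log2$.

**(i) Sensors.** Take $\Gamma=0$. Let $g(x)$ be the distance from $x$ to the set of sensor states, truncated at one. The inputs $g$ and $-g$ give the same readings, so (5) forces $\|e^{\delta\Delta}g\|_{L^\infty(\mathcal S)}\le\varepsilon$. Since $e^{\delta\Delta}\mathbf 1_{\mathcal S}\ge c$ on $\mathcal S$,

$$\varepsilon\ge\int g\,e^{\delta\Delta}\mathbf 1_{\mathcal S}\ge c\int_{\mathcal S}g\ge c(m+1)^{-1/d}.$$

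The last inequality holds because $m$ balls of radius $c(m+1)^{-1/d}$ cover at most half of $\mathcal S$. Thus $m\ge c\varepsilon^{-d}$.

**(ii) Oscillation in the state.** For $h\le1$, let $x_i$ run over $Dh\mathbb Z^d\cap\mathcal S$, where $D$ is a large constant. Put

$$g_\xi(x)=c_0h\sum_i\xi_ie^{-|x-x_i|^2/(4h^2)}.$$

Then $e^{sh^2\Delta}g_\xi(x_i)=c_0h\,(\mathsf H(s)\xi)_i$, where

$$\mathsf H(s)_{ii'}=(1+s)^{-d/2}\exp\Big(-\frac{|x_i-x_{i'}|^2}{4h^2(1+s)}\Big).$$

For $s\in[0,2]$, the diagonal entries of $\mathsf H(s)$ and $-\mathsf H'(s)$ are bounded below by a positive constant. Their absolute off-diagonal row sums tend to zero uniformly as $D\to\infty$. Fix $D$ so that both symmetric matrices are diagonally dominant with a margin $c_1>0$. Then fix $c_0$ so that $g_\xi\in\mathrm{Lip}(1)$, and put $C_1=2/(c_0c_1)$.

With $\Gamma=0$ and $h=\max(\kappa,C_1\varepsilon)$, we get $\xi_iQ^{(1)}(x_i,a)\ge c_0c_1h\ge2\varepsilon$. So at least $c\max(\kappa,\varepsilon)^{-d}$ points are shattered. This proves the width bound when $\varepsilon>\kappa/(2C_1)$.

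**(iii) Products of state and action oscillations.** Suppose $\ell:=C_1\varepsilon/\kappa\le\frac12$. Use $g_\xi$ with $h=\kappa$. Let $a_j$ run over $2\ell\mathbb Z^{d_a}\cap\mathcal A$, and for signs $\zeta_j$ put

$$\Gamma_\zeta(a)=\sum_j\zeta_j(\ell-|a-a_j|)_+ .$$

Let $F\in\mathbb R^n$ list the values of $Q^{(1)}_{\xi,-\zeta}-Q^{(1)}_{\xi,\zeta}$ at the points $(x_i,a_j)$. Then $n\ge c\kappa^{-d}\ell^{-d_a}$ and

$$F=c_0\kappa\,(\mathsf K\xi)\otimes\zeta,\qquad \mathsf K=\mathsf H(1-\ell)-\mathsf H(1+\ell)\succeq2c_1\ell I.$$

For independent uniform signs, it follows that $\mathbb E[FF^\top]\succeq(2c_0c_1\kappa\ell)^2I=16\varepsilon^2I$.

Restrict the span of the trunk to these $n$ points, and let $P$ be the orthogonal projection onto its complement. Every $F$ is within $2\varepsilon$ of this span in each coordinate. Therefore

$$16\varepsilon^2(n-W)\le\mathbb E|PF|^2\le4\varepsilon^2n.$$

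Hence $W\ge\frac34n\ge c\kappa^{-d}(\kappa/\varepsilon)^{d_a}$. Together with (ii), this proves the width bound for $\varepsilon\ge\delta/C_2$, where $C_2$ is any fixed constant.

**(iv) Oscillation below the diffusion scale.** Let $\varepsilon<\delta/C_2$, with $C_2$ large. We first choose the solution and then read off the coefficient. Fix

$$(C_2\varepsilon/\delta)^{1/3}\le h\le1,\qquad \ell=\frac{C_2\varepsilon}{\kappa h^2}\le\kappa h.$$

Let $y_i$ run over the points of $h\mathbb Z^d\cap[0,1/\kappa]^d$ whose first coordinate is within $\frac12$ of $2\pi\mathbb Z$. There are at least $c(\kappa h)^{-d}$ of them. Let $a_j$ run over $2\ell\mathbb Z^{d_a}\cap\mathcal A$. Choose $\varphi\in C_c^\infty(B_{1/2})$ with $\varphi(0)=1$. Writing $y^1$ for the first coordinate of $y$, set

$$w(y,a)=\frac{2\varepsilon}\kappa\sum_{i,j}\xi_{ij}\,\varphi\Big(\frac{y-y_i}h\Big)\Big(1-\frac{|a-a_j|}\ell\Big)_+,\qquad u(s,y,a)=e^{-s}\cos y^1+s\,w(y,a).$$

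The bumps do not overlap, and $2\varepsilon/(\kappa h^2)=2\ell/C_2$. So $w$, $\Delta w$ and their $y$-gradients are bounded by $C\kappa/C_2$. Both $w$ and $\Delta w$ are $(C/C_2)$-Lipschitz in $a$. Here $C$ does not depend on $C_2$.

On the support of $w$ we have $\cos y^1\ge\cos1$, so $\Delta u\le-\frac1{10}$ there for $s\in[0,1]$. Define

$$\Gamma=\frac{w-s\Delta w}{\Delta u}$$

on that support, and $\Gamma=0$ elsewhere. Then $\partial_su=(1+\Gamma)\Delta u$ holds exactly. For large $C_2$, the function $\Gamma$ is $1$-Lipschitz in $a$ and

$$|\Gamma|+|\partial_s\Gamma|+|\nabla_y\Gamma|\le\kappa/2.$$

Substitute $y=x/\kappa$ and $s=\min\{1,(T-t)/\delta\}$. Then $\Gamma$ is $1$-Lipschitz in $x$, and its time increments are at most

$$\kappa\min\{1,|t-t'|/\delta\}\le\min\{1,|t-t'|^{1/2}\}\le|t-t'|^{\alpha/2}.$$

The data are therefore admissible with $g(x)=\kappa\cos(x^1/\kappa)$. By Itô's formula,

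$$Q^{(1)}(\kappa y_i,a_j)=\kappa u(1,y_i,a_j)=\kappa e^{-1}\cos y_i^1+2\varepsilon\xi_{ij}.$$

The number of shattered points is thus at least

$$c(\kappa h)^{-d}\ell^{-d_a}\asymp\kappa^{-d}(\kappa/\varepsilon)^{d_a}h^{2d_a-d}.$$

Take $h=1$ if $d\le2d_a$, and $h=(C_2\varepsilon/\delta)^{1/3}$ otherwise. In both cases the count is at least $c\mathcal W(\varepsilon,\delta)$. ∎

### C.4 Proof of Theorem 10

Let $\Sigma_k(x,a)$ be the average of $\sigma\sigma^\top(t,x,a)$ over $[t_{k+1},t_k]$, and let $\mathsf N$ be a standard Gaussian vector. Over one step, Itô's isometry shows that $X_{t_k}-x-\int\sigma(s,x,a)\,dB_s$ has $L^2$ norm at most $C\delta$. Hence

$$\big|Q^{(k+1)}(x,a)-\mathbb E\,V^{(k)}\big(x+\kappa\Sigma_k(x,a)^{1/2}\mathsf N\big)\big|\le C\delta.\tag{18}$$

**(i) Lower bound.** By steps (ii) and (iv) of Appendix C.3, it remains to shatter $c(\kappa/\varepsilon)^{d+d_a}$ points when $\delta/C_2\le\varepsilon\le\kappa$. Put $\ell=C_3\varepsilon/\kappa$ with $C_3\ge2\pi C_2$, so that $\ell\ge2\pi\kappa$. If $\ell>\frac12$, the required number is bounded by a constant, and step (ii) there suffices.

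Otherwise, choose a lattice spacing in $[2\ell,3\ell]\cap2\pi\kappa\mathbb Z$, and let $z_i$ be the lattice points in $\mathcal D$. Take

$$\Gamma(z)=-\sum_i\xi_i(\ell-|z-z_i|)_+,\qquad g(x)=\kappa\cos(x^1/\kappa).$$

By (18), $Q^{(1)}(z_i)=\kappa e^{-1+\xi_i\ell}+O(\delta)$. For large $C_3$ this gives

$$\xi_i\big(Q^{(1)}(z_i)-\kappa/e\big)\ge\frac{C_3\varepsilon}{2e}-CC_2\varepsilon\ge2\varepsilon.$$

So at least $c\ell^{-(d+d_a)}$ points are shattered.

**(ii) Upper bound outside the range $\delta<\varepsilon<\kappa$.** Round the samples in Corollary 6, with $\theta=\varepsilon$, to multiples of $\varepsilon^2$. This describes every iterate within $C\varepsilon$ on $\mathcal D$ by $C\overline{\mathcal W}\log(1/\varepsilon)$ bits.

**(iii) Upper bound inside that range.** Let $V_\kappa$ be the convolution of $V^{(k)}$ with the Gaussian of covariance $\frac12\nu\delta I$. Put $S=(\Sigma_k-\frac\nu2I)^{1/2}$. By (18),

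$$Q^{(k+1)}(x,a)=\mathbb E\,V_\kappa\big(x+\kappa S(x,a)\mathsf N\big)+O(\varepsilon).$$

The matrix function $S$ is bounded and Lipschitz, and $V_\kappa\in\mathrm{Lip}(L)$. It is therefore enough to know $S$ within $\varepsilon/\kappa$ on $\mathcal D$. This takes $C(\kappa/\varepsilon)^{d+d_a}\log(1/\varepsilon)$ bits.

By the Gaussian tail bound, it is enough to know $V_\kappa$ within $\varepsilon$ on a ball of radius $C\log(1/\varepsilon)$. Its $n$th directional derivatives are at most $L(C/\kappa)^n\sqrt{n!}$. So on each cube of side $\kappa$, it is within $\varepsilon$ of a Taylor polynomial of degree $C\log(1/\varepsilon)$, whose coefficients in the variable $x/\kappa$ are bounded. Rounding all these coefficients takes $C\kappa^{-d}\log^C(1/\varepsilon)$ bits. Adding the two counts completes the proof. ∎

## Appendix D. Discussion

### D.1 Using a Single Branch

For time-independent coefficients, the networks $H_{k,k+1}$ with $k\ge1$ coincide. The direct scheme then uses one branch after its first step.

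In Theorem 7(i), two more sensors can carry the step number. Place them at a common action and at states within $\varepsilon\delta/(10K)$ of each other. Use one more spike to make the difference of their values equal to $k\varepsilon\delta$. This changes the output by $O(\varepsilon)$.

The normalized difference $\hat k$ equals $k$ for $k\ge1$, and satisfies $|\hat k|\le\frac1{10}$ for the input $g$. For a sufficiently large number $\Lambda_0$, the coordinatewise maximum

$$\max_k\big\{\beta_k-\Lambda_0(|\hat k-k|-\tfrac1{10})_+\big\}$$

selects the correct branch on all inputs that occur. A single DeepONet thus attains the same orders of $W$ and $m$, with a branch that is larger by a factor $O(N)$.

### D.2 Limitations

Theorem 7 optimizes width and sensor count, which are the two resources in (1). Its branches recompute the current iterate from a stored vector, and we have not optimized the exponent in their polynomial size. The constructions use the coefficients of the diffusion, so they give no guarantee for learning from sampled transitions. When $d=2d_a$ and $\varepsilon<\delta$, the exact logarithmic factor in the optimal width remains open.
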